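# QUARC: Quantum Variance Reduction for Nonsmooth Convex Finite Sums at the Cost of Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing an average of $n$ nonsmooth convex losses in $d$ dimensions is a basic task in machine learning, and its quantum query complexity is not known. For large $n$, the best quantum algorithm that we know of reaches error $\epsilon$ with $\tilde O(d/\epsilon)$ subgradient queries. The best lower bound is $\Omega(\sqrt d/\epsilon)$ for $\epsilon\le d^{-1/2}$, which is the cost of estimating one gradient. We introduce QUARC (QUAntum variance-Reduced Cutting planes), which estimates the full subgradient only $O(\log(1/\epsilon))$ times. Between estimates, it makes soft cuts with individual components drawn by quantum importance sampling. Combined with SGD in high dimension, QUARC needs $\tilde O(\min\{n+d\sqrt n,\ \sqrt d/\epsilon,\ 1/\epsilon^2\})$ queries, assuming only convex components and a second-moment bound. This is optimal up to logarithms whenever $n\ge\min\{d^2,\sqrt d/\epsilon,1/\epsilon^2\}$. In particular, for $n\ge d^2$ the complexity is $\tilde\Theta(\min\{n,\sqrt d/\epsilon,1/\epsilon^2\})$ at every accuracy. For stochastic optimization with convex sample losses, it is $\tilde\Theta(\min\{\sqrt d/\epsilon,1/\epsilon^2\})$ in every dimension.

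## 1 Introduction

Stochastic gradient descent (SGD) minimizes an average of Lipschitz convex losses to error $\epsilon$ with $O(1/\epsilon^2)$ subgradient queries. For large datasets, no classical method does better (Nemirovski and Yudin, 1983). Cutting-plane methods need only $\tilde O(d)$ iterations, but each iteration reads all $n$ components.

Quantum algorithms can average faster. The mean of a random vector with bounded second moment can be estimated to Euclidean error $\epsilon$ with $\tilde O(\sqrt d/\epsilon)$ queries (Cornelissen et al., 2022). Sidford and Zhang (2023) showed that optimization needs $\Omega(\sqrt d/\epsilon)$ queries when $\epsilon\le d^{-1/2}$, and they obtained $\tilde O(d^{3/2}/\epsilon)$ by estimating a mean at every cut. Marsden et al. (2025) improved this to $\tilde O(d/\epsilon)$. A factor $\sqrt d$ remains, and these bounds give no quantum advantage when $1/\epsilon\le d\le1/\epsilon^2$. Is minimizing a convex empirical risk harder than estimating one of its gradients?

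We propose **QUARC (QUAntum variance-Reduced Cutting planes)** and show that, for large datasets, the two tasks cost the same up to logarithms. The method has three ingredients.

1. **A one-sided variance reduction inequality.** Without smoothness, the difference of subgradients at the iterate and at a snapshot need not be small. However, the positive part of its component toward the minimizer is small on average.
2. **Soft cuts that need only this one-sided control.** We replace halfspaces by slightly kinked linear losses. A mixing coefficient on the snapshot gradient moves its kink to the harmless side.
3. **Capped importance weights.** We sample components by the size of their gradient difference in the local geometry. A Gaussian prior lets us cap these weights, so that all the sampling costs no more than the $\tilde O(\sqrt d/\epsilon)$ queries of one mean estimate when $\epsilon\le d^{-1/2}$.

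## 2 Related Work

**Classical optimization.** Our epoch structure is that of SVRG (Johnson and Zhang, 2013). Importance sampling of gradients is studied by Zhao and Zhang (2015), and sampling according to the difference from a snapshot by Carmon et al. (2019). Coefficients in SVRG-type estimators appear in Driggs et al. (2019). Chen and Ma (2025) estimate the snapshot gradient with a cheaper oracle and damp it by a mixing coefficient. We use both devices, although our coefficient serves a different purpose. Our inner loop softens the center-of-gravity method (Levin, 1965; Newman, 1965). It plays the mean of exponential weights on curved surrogate losses, as in van der Hoeven et al. (2018). Its weighted output is related to the accuracy certificates of Nemirovski et al. (2010).

**Quantum stochastic optimization.** The algorithms of Sidford and Zhang (2023) and Marsden et al. (2025) work with any unbiased gradient oracle of bounded second moment, so they apply to our problem. Our model is more specific: the same component can be queried at two points, and each component is convex. In high dimension, there is no quantum speedup even for one function (Garg et al., 2021).

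**Quantum finite-sum optimization.** Zhang et al. (2024) study the oracle that we use. Their bound for nonsmooth components is polynomial in both $n$ and $1/\epsilon$. Senge (2026, §10.31.1) reports lower bounds against quantum speedups for finite sums in high dimension. Apers and Gribling (2023) obtain high-accuracy speedups for tall linear programs, using their explicit structure. Table 1 lists the bounds for general convex components.

**Table 1.** Queries needed for error $\epsilon$ on the unit ball, omitting logarithms.

| Method | Access | Query complexity |
|---|---|---|
| SGD | classical | $1/\epsilon^2$ |
| Cutting planes | classical | $nd$ |
| Sidford and Zhang (2023) | quantum | $\min\{d^{3/2}/\epsilon,\ d^{5/8}/\epsilon^{3/2}\}$ |
| Zhang et al. (2024) | quantum | $n+\sqrt d+(n^{1/3}d^{1/3}+n^{-2/3}d^{5/6})/\epsilon$ |
| Marsden et al. (2025) | quantum | $d/\epsilon$ |
| **QUARC**, for $\epsilon\le d^{-1/2}$ | quantum | $\min\{n+d\sqrt n,\ \sqrt d/\epsilon\}$ |
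| Lower bound (Theorem 2) | quantum | $\min\{n,\ \sqrt d/\epsilon,\ 1/\epsilon^2\}$ |

## 3 Preliminaries

Let $X$ be a known compact convex subset of the Euclidean unit ball of $\mathbb R^d$, with nonempty interior. The problem is

$$\min_{x\in X} f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

### 3.1 Assumptions

**Assumption 1 (Convex components).** Each $f_i$ is convex on $X$ and has a fixed Borel subgradient selection $g_i:X\to\mathbb R^d$.

**Assumption 2 (Bounded second moment).** For every $x\in X$, we have $\frac1n\sum_i\|g_i(x)\|^2\le1$.

Assumption 2 holds when all $\|g_i(x)\|\le1$, but it also allows a few very steep components. For radius $R$ and second moment $L^2$, replace $\epsilon$ by $\epsilon/(LR)$ throughout.

### 3.2 Convergence Notion

Fix a minimizer $x^*$, and write $f^*=f(x^*)$ and $g=\frac1n\sum_i g_i$. For $0<\epsilon\le1/8$, an algorithm *solves the problem* if, with probability at least $2/3$, it returns $x\in X$ with $f(x)-f^*\le\epsilon$. Our analysis tracks the gap

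$$\Gamma(x):=\langle g(x),x-x^*\rangle,\qquad\text{which satisfies}\qquad 0\le f(x)-f^*\le\Gamma(x)\le2. \tag{1}$$

### 3.3 Quantum Estimation and Sampling

A query is one use of the unitary

$$O:\ |x\rangle|i\rangle|v\rangle\mapsto|x\rangle|i\rangle|v+g_i(x)\rangle$$

or of its inverse. We treat real numbers as exact and count only queries. QUARC always queries at classical points $x$, so it needs superposition only over the index. We use two standard primitives, each with a failure parameter $\delta\in(0,1/2)$.

**Lemma 1 (Mean estimation; Cornelissen et al., 2022).** Let $Y$ be a random vector in $\mathbb R^d$ on a finite probability space, with $\mathbb E\|Y\|^2\le1$. Suppose we have unitaries that prepare the distribution and evaluate $Y$, together with their inverses. For $\beta\in(0,1)$, one can estimate $\mathbb EY$ to Euclidean error $\beta$, with probability at least $1-\delta$, using $(\sqrt d/\beta)\,\mathrm{polylog}(d/(\beta\delta))$ calls.

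**Lemma 2 (Importance sampling).** Suppose we have quantum query access to weights $w_1,\dots,w_n$ in a known interval $[w_-,w_+]$, where $w_->0$. One can sample from the law $w_i/\sum_jw_j$, up to total variation error $\delta$, using $O\big(\sqrt{\min\{n,w_+/w_-\}}\,\log(1/\delta)\big)$ queries.

Appendix A derives Lemma 2 from amplitude amplification.

### 3.4 Notations

We write $\|v\|$ for the Euclidean norm, $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$, and $t_+=\max\{t,0\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(d/\epsilon)$ and nothing that depends on $n$. We fix

$$\gamma=\frac1{33},\qquad \alpha=\frac1{1+\gamma},\qquad \rho=\frac{\gamma}{200},\qquad \phi(t)=t+\gamma t_+.$$

## 4 Quantum Variance-Reduced Cutting Planes (QUARC)

### 4.1 From SVRG and Cutting Planes to QUARC

Let $\bar x$ be a snapshot and let $a$ approximate $g(\bar x)$. At a point $x$, SVRG uses the linear loss $y\mapsto\langle u_i+a,y-x\rangle$, where $u_i=g_i(x)-g_i(\bar x)$. Its analysis relies on $u_i$ becoming small. For nonsmooth components, this can fail arbitrarily close to $x^*$.

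QUARC uses the convex loss

$$q_i(y;x)=\phi\big(\langle u_i,y-x\rangle\big)+\phi\big(\alpha\langle a,y-x\rangle\big). \tag{2}$$

It maintains a log-concave density with mean $x$ and multiplies this density by $e^{-\eta q_i}$. The linear parts of (2) have mean zero under the density, while the kinks have positive mean. A step of small constant size in the local norm therefore removes a constant fraction of the total mass, as a cutting plane would.

The kinks must not remove much mass near $x^*$. Convexity bounds the average of $\langle u_i,x^*-x\rangle_+$ by $\Gamma(\bar x)$, which handles the first term. For the snapshot term, convexity controls the *negative* part instead. The coefficient $\alpha$ corrects for this, because

$$\phi(\alpha t)=t+(1-\alpha)(-t)_+. \tag{3}$$

**Algorithm 1: QUARC$(S)$**

Choose any $\bar x_0\in X$. For $s=0,\dots,S-1$, run the following epoch. Then return $\bar x_S$.

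1. Set $\Delta_s=2^{1-s}$ and $\Lambda_s=\dfrac{d}{\gamma\Delta_s}\ln\dfrac{20}{\gamma\Delta_s}$.
2. **Snapshot.** Obtain $a$ with $\|a\|\le1$ and $\|a-g(\bar x_s)\|\le\gamma\Delta_s$.
3. Set $V_0(y)=\frac d2\|y\|^2$.
4. For $k=0,1,\dots$, while $\sum_{j<k}\eta_j<\Lambda_s$:
   - Let $x_k$ and $\Sigma_k$ be the mean and covariance of the density $p_k\propto e^{-V_k}$ on $X$.
   - Define, without computing them for all $i$,
   $$u_{k,i}=g_i(x_k)-g_i(\bar x_s),\qquad \sigma_{k,i}=\|u_{k,i}\|_{\Sigma_k}+\|\alpha a\|_{\Sigma_k},$$
   $$w_{k,i}=\Delta_s+\min\Big\{\sigma_{k,i},\ \frac1{d\Delta_s}\Big\}.$$
   - **Sample.** Draw $i_k$ with probability proportional to $w_{k,i}$.
   - **Cut.** Set $\eta_k=\rho/w_{k,i_k}$ and $V_{k+1}=V_k+\eta_k\,q_{i_k}(\cdot\,;x_k)$.
5. Let $m_s$ be the number of steps taken. Set $\bar x_{s+1}=x_k$ with probability $\eta_k/\sum_{j<m_s}\eta_j$.

The algorithm never needs the sum of the weights or any function value.

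### 4.2 Convergence Analysis

We first analyze Algorithm 1 as written, with subroutines that never fail.

**Theorem 1.** Under Assumptions 1 and 2, the snapshots and epoch lengths of Algorithm 1 satisfy

$$\mathbb E[f(\bar x_s)-f^*]\le\mathbb E\,\Gamma(\bar x_s)\le2^{1-s},\qquad \mathbb E\,m_s\le Cd(s+1),$$

where $C$ is a universal constant. The proof is in Appendix C.

Thus $O(\log(1/\epsilon))$ snapshots and $O(d\log^2(1/\epsilon))$ sampled components suffice. Neither count depends on $n$.

### 4.3 Query Efficiency of QUARC

We compute each snapshot gradient either exactly or by Lemma 1, whichever is cheaper. We draw $i_k$ by Lemma 2.

**Corollary 1.** Under Assumptions 1 and 2, a quantum algorithm solves the problem with

$$\tilde O\Big(\min\Big\{n,\frac{\sqrt d}\epsilon\Big\}+d+\min\Big\{d\sqrt n,\frac{\sqrt d}\epsilon\Big\}\Big) \tag{4}$$

queries in the worst case. If $\|g_i(x)\|\le1$ for all $i$ and $x$, the last $\sqrt d/\epsilon$ in (4) can be replaced by $d^{3/4}/\sqrt\epsilon$. The proof is in Appendix D.

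The first term of (4) pays for snapshots and the other two pay for cuts. Both quantum primitives matter under Assumption 2. Classical enumeration or rejection sampling would make the cuts cost $\tilde O(\min\{nd,\ d+1/\epsilon^2\})$, which gives no gain over the classical rows of Table 1.

## 5 Optimality of QUARC

Let $Q(n,d,\epsilon)$ be the least number of quantum queries that suffices to solve every instance satisfying Assumptions 1 and 2 when $X$ is the unit ball.

**Theorem 2.** For all $n,d\ge1$ and $0<\epsilon\le1/8$,

$$Q(n,d,\epsilon)=\Omega\big(\min\{n,\sqrt d/\epsilon,1/\epsilon^2\}\big).$$

This holds already for linear components with $\|g_i\|\le1$. The proof is in Appendix E.

Theorem 2 is a finite-sum form of the lower bounds of Cornelissen et al. (2022) and Sidford and Zhang (2023). We give a direct proof to make the dependence on $n$ explicit. Our contribution is the upper bound that meets it.

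**Corollary 2.** For all $n,d\ge1$ and $0<\epsilon\le1/8$,

$$Q(n,d,\epsilon)=\tilde O\big(\min\{n+d\sqrt n,\ \sqrt d/\epsilon,\ 1/\epsilon^2\}\big).$$

Consequently, whenever $n\ge\min\{d^2,\sqrt d/\epsilon,1/\epsilon^2\}$,

$$Q(n,d,\epsilon)=\tilde\Theta\big(\min\{n,\ \sqrt d/\epsilon,\ 1/\epsilon^2\}\big).$$

*Proof.* If $\epsilon>d^{-1/2}$, then $1/\epsilon^2<\sqrt d/\epsilon<d$, and projected SGD gives the upper bound. Otherwise $d\le\min\{d\sqrt n,\sqrt d/\epsilon\}$, and (4) gives it.

If $n\ge d^2$, then $n+d\sqrt n\le2n$. If $n\ge\min\{\sqrt d/\epsilon,1/\epsilon^2\}$, the terms involving $n$ can be removed from both bounds. In either case the upper bound matches Theorem 2. ∎

## 6 Applications

**Stochastic convex optimization.** Let $f=\sum_iP_if_i$ for an unknown distribution $P$ on a finite set of any size. We are given a unitary that prepares $\sum_i\sqrt{P_i}|i\rangle$, and each use of it or its inverse also counts as a query.

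**Corollary 3.** Suppose the $f_i$ are convex and $\sum_iP_i\|g_i(x)\|^2\le1$ on the unit ball. Then the quantum query complexity of minimizing $f$ is $\tilde\Theta(\min\{\sqrt d/\epsilon,1/\epsilon^2\})$, for all $d\ge1$ and $0<\epsilon\le1/8$. The proof is in Appendix D.

The classical complexity is $\Theta(1/\epsilon^2)$. Up to logarithms, a quantum advantage therefore exists exactly when $d\ll1/\epsilon^2$. At $\epsilon=1/d$, for example, the earlier algorithms use $\tilde O(d^2)$ queries and the optimum is $\tilde\Theta(d^{3/2})$.

**High-accuracy empirical risk minimization.** For $n\ge d^2$, QUARC uses $n\cdot\mathrm{polylog}(d/\epsilon)$ queries. This saves a factor of about $d$ over cutting planes with full gradients, and no condition number appears. The result covers losses such as structured hinge losses, where each component is a maximum of exponentially many affine functions.

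## 7 Conclusion

We determined, up to logarithms, the quantum query complexity of nonsmooth convex finite-sum minimization for $n\ge\min\{d^2,\sqrt d/\epsilon,1/\epsilon^2\}$. We did the same for stochastic optimization with convex sample losses in every dimension.

Three questions remain. We do not know whether the term $d\sqrt n$ is needed for smaller $n$. Our proof uses convexity of each component, so it does not close the gap for arbitrary unbiased gradient oracles. Finally, we use exact means and covariances of explicit log-concave densities. These cost no queries, but we have not analyzed running time.

## References

- A. Ambainis. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv preprint, 2023.
- S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.
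- G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 2002.
- Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.
- J. Chen and Z. Ma. VAMO: Efficient zeroth-order variance reduction for SGD with faster convergence. arXiv:2505.13954, 2025.
- A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
- D. Driggs, J. Liang, and C.-B. Schönlieb. On biased stochastic gradient estimation. arXiv:1906.01133, 2019.
- C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv preprint, 1996.
- A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.
- L. Grover. Synthesis of quantum superpositions by quantum computation. *Physical Review Letters*, 2000.
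- D. van der Hoeven, T. van Erven, and W. Kotłowski. The many faces of exponential weights in online learning. *COLT*, 2018.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- A. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 1965.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv preprint, 2025.
- A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- D. Newman. Location of the maximum on unimodal surfaces. *JACM*, 1965.
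- S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.
- A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. *NeurIPS*, 2023.
- Y. Zhang, C. Zhang, C. Fang, L. Wang, and T. Li. Quantum algorithms and lower bounds for finite-sum optimization. *ICML*, 2024.
- P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.

## Appendix A: Quantum Importance Sampler

*Proof of Lemma 2.* We follow the state preparation method of Grover (2000). Given $b\ge\max_iw_i$, two weight queries prepare

$$\frac1{\sqrt n}\sum_i|i\rangle\Big(\sqrt{w_i/b}\,|1\rangle+\sqrt{1-w_i/b}\,|0\rangle\Big).$$

The last qubit equals $1$ with probability $p=\sum_iw_i/(nb)$. Amplitude amplification (Brassard et al., 2002, Theorem 3) obtains this outcome with $O(p^{-1/2})$ expected uses of the preparation and its inverse, without knowing $p$. It only rescales the part of the state flagged $1$. On success, the index therefore has exactly the desired law.

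If $w_+/w_-\le n$, take $b=w_+$, so that $p\ge w_-/w_+$. Otherwise take $b=\max_iw_i$, so that $p\ge1/n$. The algorithm of Dürr and Høyer (1996) finds this maximum with probability at least $1/2$ in $O(\sqrt n)$ queries. Taking the best of $\lceil\log_2(2/\delta)\rceil$ runs reduces its failure probability to $\delta/2$.

Stop amplitude amplification at twice the resulting bound on its expected cost, and try up to $\lceil\log_2(2/\delta)\rceil$ times. By Markov's inequality, all attempts fail with probability at most $\delta/2$. ∎

## Appendix B: Properties of the Soft Cut

The first proposition bounds the effect of a cut at the minimizer. It takes the place of the variance bound in smooth SVRG.

**Proposition 1.** For all $x,\bar x\in X$ and $a\in\mathbb R^d$, the losses (2) satisfy

$$\frac1n\sum_iq_i(x^*;x)\le-(1-\gamma)\Gamma(x)+2\gamma\Gamma(\bar x)+2\|a-g(\bar x)\|.$$

*Proof.* Let $D_i(y,y')=f_i(y)-f_i(y')-\langle g_i(y'),y-y'\rangle$, which is nonnegative by convexity. Expanding the definitions gives

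$$t_i:=\langle u_i,x^*-x\rangle=D_i(x^*,\bar x)-D_i(x,\bar x)-D_i(x^*,x).$$

Hence $(t_i)_+\le D_i(x^*,\bar x)$. Averaging over $i$,

$$\frac1n\sum_i(t_i)_+\le f^*-f(\bar x)+\Gamma(\bar x)\le\Gamma(\bar x). \tag{5}$$

Next let $b=\langle g(\bar x),x^*-x\rangle$. By convexity and (1),

$$-b=\langle g(\bar x),x-\bar x\rangle+\Gamma(\bar x)\le f(x)-f(\bar x)+\Gamma(\bar x)\le\Gamma(x)+\Gamma(\bar x).$$

The right side is nonnegative and $1-\alpha\le\gamma$. So (3) gives

$$\phi(\alpha b)\le b+\gamma\Gamma(x)+\gamma\Gamma(\bar x). \tag{6}$$

Since $\frac1n\sum_it_i+b=-\Gamma(x)$, inequalities (5) and (6) yield

$$\frac1n\sum_i\phi(t_i)+\phi(\alpha b)\le-(1-\gamma)\Gamma(x)+2\gamma\Gamma(\bar x).$$

Finally, $t\mapsto\phi(\alpha t)$ is $1$-Lipschitz and $\|x^*-x\|\le2$. Replacing $g(\bar x)$ by $a$ in the term $\phi(\alpha b)$ therefore adds at most $2\|a-g(\bar x)\|$. ∎

For the second proposition, fix a step $k$ of an epoch with scale $\Delta=\Delta_s$. Write $q_{k,i}=q_i(\cdot\,;x_k)$ and $\ell_{k,i}=2\|u_{k,i}\|+1$. Since $\|a\|\le1$, the function $q_{k,i}$ is $\ell_{k,i}$-Lipschitz. Assumption 2 and Minkowski's inequality give $\frac1n\sum_i\|u_{k,i}\|^2\le4$, and hence

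$$\frac1n\sum_i\ell_{k,i}^2\le25,\qquad\frac1n\sum_i\ell_{k,i}\le5. \tag{7}$$

**Proposition 2.** For every $i$, with $\eta=\rho/w_{k,i}$,

$$\ln\mathbb E_{y\sim p_k}e^{-\eta q_{k,i}(y)}\le-\frac{\gamma\rho}{16}+\eta\Delta\Big(\frac\gamma{16}+\frac\rho2\ell_{k,i}^2\Big).$$

*Proof.* Drop the indices and put $M=1/(d\Delta)$. Since $\eta\min\{\sigma,M\}=\rho-\eta\Delta$, the claim is equivalent to

$$\ln\mathbb Ee^{-\eta q}\le-\frac\gamma{16}\eta\min\{\sigma,M\}+\frac\rho2\eta\Delta\ell^2. \tag{8}$$

All cuts are convex, so $V_k-\frac d2\|y\|^2$ is convex. The variables $Y_1=\langle u,y-x_k\rangle$ and $Y_2=\alpha\langle a,y-x_k\rangle$ are centered. Each is log-concave or identically zero, and their standard deviations sum to $\sigma$. By Lemma 3 in Appendix F,

$$\mathbb Eq=\gamma\,\mathbb E(Y_1)_++\gamma\,\mathbb E(Y_2)_+\ge\gamma\sigma/8. \tag{9}$$

*Case $\sigma\le M$.* Here $r:=\eta\sigma\le\rho$. Since $|q|\le2(|Y_1|+|Y_2|)$, Lemma 3 and Minkowski's inequality give $\mathbb E|\eta q|^j\le e\,j!\,(2r)^j$. Expanding the exponential,

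$$\mathbb Ee^{-\eta q}\le1-\frac{\gamma r}8+e\sum_{j\ge2}(2r)^j\le1-\frac{\gamma r}8+12r^2\le1-\frac{\gamma r}{16}.$$

The last step uses $12\rho\le\gamma/16$. This proves (8).

*Case $\sigma>M$.* Here $\eta\le\rho/M=\rho d\Delta$. By Lemma 4 in Appendix F and (9),

$$\ln\mathbb Ee^{-\eta q}\le-\frac{\gamma\eta\sigma}8+\frac{\eta^2\ell^2}{2d}\le-\frac{\gamma\eta M}{16}+\frac\rho2\eta\Delta\ell^2.$$

This is again (8). ∎

## Appendix C: Proof of Theorem 1

Fix an epoch and condition on everything up to and including its Step 2. Write $\bar x,\Delta,\Lambda,m$ for its snapshot, scale, budget and length. Let $\bar x^+$ be the next snapshot.

Every step size satisfies $\rho/(\Delta+1/(d\Delta))\le\eta_k\le\rho/\Delta$. Thus $m$ has a deterministic upper bound. Since $\rho/\Delta\le\Lambda$, the stopping rule also gives

$$\Lambda\le\sum_{k<m}\eta_k\le2\Lambda. \tag{10}$$

**Step 1: a pathwise inequality.** Let $Z_k=\int_Xe^{-V_k}$. The ratio $Z_{k+1}/Z_k$ equals $\mathbb E_{p_k}e^{-\eta_kq_{k,i_k}}$. Proposition 2 therefore gives

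$$\ln\frac{Z_m}{Z_0}\le-\frac{\gamma\rho}{16}m+\sum_{k<m}\eta_k\Delta\Big(\frac\gamma{16}+\frac\rho2\ell_{k,i_k}^2\Big). \tag{11}$$

For a lower bound, put $\theta=\gamma\Delta/10<1$. Let $\nu$ be the uniform law on $x^*+\theta(X-x^*)$, a subset of $X$ of volume $\theta^d\operatorname{vol}(X)$. Restricting the integral to this set and applying Jensen's inequality,

$$\ln Z_m\ge\ln\big(\theta^d\operatorname{vol}(X)\big)-\mathbb E_\nu V_m.$$

We have $Z_0\le\operatorname{vol}(X)$ and $V_0\le d/2$ on $X$. Also, $d\ln(1/\theta)+d/2\le d\ln(2/\theta)=\gamma\Delta\Lambda$. Hence

$$\ln\frac{Z_m}{Z_0}\ge-\gamma\Delta\Lambda-\sum_{k<m}\eta_k\,\mathbb E_\nu q_{k,i_k}. \tag{12}$$

Combining (11) and (12),

$$\frac{\gamma\rho}{16}m\le\gamma\Delta\Lambda+\sum_{k<m}\eta_k\psi_{k,i_k},\qquad\psi_{k,i}:=\mathbb E_\nu q_{k,i}+\Delta\Big(\frac\gamma{16}+\frac\rho2\ell_{k,i}^2\Big). \tag{13}$$

**Step 2: averaging over components.** Let $\bar\psi_k=\frac1n\sum_i\psi_{k,i}$. The support of $\nu$ lies within distance $2\theta$ of $x^*$. So (7) gives

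$$\frac1n\sum_i\mathbb E_\nu q_{k,i}\le\frac1n\sum_iq_{k,i}(x^*)+10\theta.$$

Now apply Proposition 1 and (7), using $\|a-g(\bar x)\|\le\gamma\Delta$, $10\theta=\gamma\Delta$ and $25\rho/2=\gamma/16$. We obtain

$$\bar\psi_k\le-(1-\gamma)\Gamma(x_k)+2\gamma\Gamma(\bar x)+\frac{25}8\gamma\Delta. \tag{14}$$

**Step 3: removing the importance weights.** Let $\mathbb E_k$ denote expectation given the history before $i_k$ is drawn. That history determines the event $\{k<m\}$ and, on this event, all $w_{k,i}$ and $\psi_{k,i}$. On $\{k<m\}$,

$$\mathbb E_k[\eta_k\psi_{k,i_k}]=\sum_i\frac{w_{k,i}}{\sum_jw_{k,j}}\cdot\frac{\rho\,\psi_{k,i}}{w_{k,i}}=\frac{\rho n}{\sum_jw_{k,j}}\,\bar\psi_k=\mathbb E_k[\eta_k]\,\bar\psi_k. \tag{15}$$

Since $m$ is bounded, summing gives $\mathbb E\sum_{k<m}\eta_k\psi_{k,i_k}=\mathbb E\sum_{k<m}\eta_k\bar\psi_k$. Take expectations in (13), then use (14) and the upper bound in (10):

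$$
\begin{aligned}
(1-\gamma)\,\mathbb E\sum_{k<m}\eta_k\Gamma(x_k)+\frac{\gamma\rho}{16}\,\mathbb Em
&\le\gamma\Delta\Lambda+2\Lambda\Big(2\gamma\Gamma(\bar x)+\frac{25}8\gamma\Delta\Big)\\
&\le8\gamma\Lambda\big(\Gamma(\bar x)+\Delta\big).
\end{aligned} \tag{16}
$$

**Step 4: contraction.** Both terms on the left of (16) are nonnegative. By the rule for choosing $\bar x^+$ and the lower bound in (10),

$$\mathbb E\,\Gamma(\bar x^+)\le\frac1\Lambda\,\mathbb E\sum_{k<m}\eta_k\Gamma(x_k)\le\frac{8\gamma}{1-\gamma}\big(\Gamma(\bar x)+\Delta\big)=\frac{\Gamma(\bar x)+\Delta}4.$$

Inequality (16) also gives $\mathbb Em\le128\Lambda(\Gamma(\bar x)+\Delta)/\rho$.

Now remove the conditioning. By (1), $\Gamma(\bar x_0)\le2=\Delta_0$. If $\mathbb E\,\Gamma(\bar x_s)\le\Delta_s$, then $\mathbb E\,\Gamma(\bar x_{s+1})\le\Delta_s/2=\Delta_{s+1}$. Induction proves the first claim. It follows that

$$\mathbb Em_s\le\frac{256\Lambda_s\Delta_s}\rho=\frac{256\,d}{\gamma\rho}\ln\frac{10\cdot2^s}{\gamma}\le Cd(s+1)$$

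for a universal constant $C$. ∎

## Appendix D: Proofs of Corollaries 1 and 3

*Proof of Corollary 1.* Set $S=\lceil\log_2(20/\epsilon)\rceil$. Then $\Delta_S\le\epsilon/10$, and $\Delta_s>\epsilon/10$ for all $s<S$. Put $T=\lceil10CdS^2\rceil$ and $\delta=1/(10(T+S))$. If the algorithm attempts more than $T$ inner steps in total, abort and return any point of $X$.

**Implementation.** For a snapshot, either compute $g(\bar x_s)$ with $n$ queries or apply Lemma 1 with $\beta=\gamma\Delta_s$. Project the estimate onto the unit ball. This cannot increase its error, because $\|g(\bar x_s)\|\le1$.

For an inner step, $x_k$, $\Sigma_k$, $\bar x_s$ and $a$ are classical data. Thus $w_{k,i}$ can be evaluated coherently in $i$ with $O(1)$ queries, including uncomputation. Draw $i_k$ by Lemma 2, and then obtain $u_{k,i_k}$ with two more queries.

**Success probability.** Compare this implementation with an ideal run. In the ideal run, each sample has exactly the desired law, and each snapshot estimate is drawn from the estimator's law conditioned on being accurate. Given the same history, each real call is within total variation distance $\delta$ of the ideal call. The two runs can therefore be coupled to agree up to the abort time, except with probability $(T+S)\delta=1/10$.

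Theorem 1 applies to the ideal run. By Markov's inequality, it takes more than $T$ steps with probability at most $1/10$. Likewise, its error exceeds $\epsilon$ with probability at most $1/10$. So the real run succeeds with probability at least $7/10$.

**Queries.** The snapshots cost $\tilde O(\min\{n,\sqrt d/\epsilon\})$ in total. In epoch $s$, the weights lie in $[\Delta_s,\ \Delta_s+1/(d\Delta_s)]$. The ratio of these endpoints is at most $1+100/(d\epsilon^2)$. The inner steps therefore cost

$$O\Big(T\log T\cdot\sqrt{\min\{n,\ 1+100/(d\epsilon^2)\}}\Big)=\tilde O\big(d+\min\{d\sqrt n,\sqrt d/\epsilon\}\big).$$

This proves (4).

Suppose now that all $\|g_i(x)\|\le1$. Lemma 4 gives $\Sigma_k\preceq I/d$, so $\sigma_{k,i}\le3/\sqrt d$. The weights then lie in $[\Delta_s,\ \Delta_s+3/\sqrt d]$, with ratio at most $1+30/(\sqrt d\,\epsilon)$. The same calculation gives $\tilde O(d+\min\{d\sqrt n,\ d^{3/4}/\sqrt\epsilon\})$. ∎

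*Proof of Corollary 3.* Replace every average $\frac1n\sum_i$ by $\sum_iP_i$, and draw $i_k$ with probability proportional to $P_iw_{k,i}$. Identity (15) becomes

$$\mathbb E_k[\eta_k\psi_{k,i_k}]=\frac{\rho\sum_iP_i\psi_{k,i}}{\sum_jP_jw_{k,j}}=\mathbb E_k[\eta_k]\,\bar\psi_k.$$

The rest of Appendices B and C is unchanged.

Use Lemma 1 for every snapshot. In the sampler, start from $\sum_i\sqrt{P_i}|i\rangle$ and take $b=w_+$. The flag probability is still at least $w_-/w_+$. The total cost is $\tilde O(d+\sqrt d/\epsilon)$, which gives the upper bound for $\epsilon\le d^{-1/2}$. SGD covers larger $\epsilon$.

The lower bound is Theorem 2 with $P$ uniform and $n\ge1/\epsilon^2$. ∎

## Appendix E: Proof of Theorem 2

We use the adversary method of Ambainis (2002).

**Parameters.** Put $K=1/(8\epsilon)\ge1$ and $h=\min\{d,n,\lfloor K^2\rfloor\}$. Then $\min\{n/h,K/\sqrt h\}\ge1$. Let $N$ be the largest odd integer not exceeding this minimum. We have $hN\le n$ and $\sqrt h\,N\le K$. Using $K\sqrt n\ge\min\{K^2,n\}$, we also have

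$$hN\ge\tfrac13\min\{n,K\sqrt h\}=\Omega\big(\min\{n,\sqrt d/\epsilon,1/\epsilon^2\}\big). \tag{17}$$

**Instances.** Draw $z$ uniformly from the matrices in $\{\pm1\}^{h\times N}$ whose row sums $b_j$ all lie in $\{\pm1\}$. For each entry $(j,l)$, include $c=\lfloor n/(hN)\rfloor$ copies of the component $x\mapsto z_{jl}x_j$. Set the remaining components to zero. Then

$$f(x)=\frac cn\sum_{j\le h}b_jx_j,\qquad f^*=-\frac cn\sqrt h,\qquad \frac{n\epsilon}c\le2hN\epsilon\le\frac{\sqrt h}4.$$

An $\epsilon$-minimizer thus has $-\sum_jb_jx_j\ge\frac34\sqrt h$. Every point of the ball has $-\sum_jb_jx_j\ge-\sqrt h$. So the output $\hat x$ of an algorithm that solves the problem satisfies

$$-\mathbb E\sum_jb_j\hat x_j\ge\Big(\frac23\cdot\frac34-\frac13\Big)\sqrt h=\frac{\sqrt h}6. \tag{18}$$

**Progress per query.** Suppose the algorithm makes $Q$ queries. Defer all measurements, so that its state on input $z$ at any time is a unit vector $\chi_z$.

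Form $z^j$ from $z$ by flipping a uniformly chosen entry among the $(N+1)/2$ entries of row $j$ that equal $b_j$. This reverses the sign of $b_j$. The reverse move has the same probability, so $(z,z^j)$ is an exchangeable pair.

Let $\Pi_{jl}$ project onto the component indices that use entry $(j,l)$. If $z$ and $z^j$ differ at $(j,l)$, their oracles commute with $\Pi_{jl}$ and agree on its kernel. One query therefore increases $\|\chi_z-\chi_{z^j}\|^2$ by at most

$$4\|\Pi_{jl}\chi_z\|\,\|\Pi_{jl}\chi_{z^j}\|\le2\|\Pi_{jl}\chi_z\|^2+2\|\Pi_{jl}\chi_{z^j}\|^2.$$

By exchangeability, the expected increase is at most $\frac8{N+1}\,\mathbb E\sum_l\|\Pi_{jl}\chi_z\|^2$. The projectors are mutually orthogonal, and input-independent unitaries preserve distances. Summing over rows and queries, the final states satisfy

$$\sum_j\mathbb E\|\chi_z-\chi_{z^j}\|^2\le\frac{8Q}{N}. \tag{19}$$

**The output.** Let $H_j$ be the observable for the $j$th coordinate of the output. The output lies in the unit ball, so $\sum_jH_j^2\preceq I$. Using exchangeability in the first and last lines,

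$$
\begin{aligned}
\big|\mathbb E\,b_j\hat x_j\big|
&=\tfrac12\Big|\mathbb E\,b_j\big(\langle\chi_z,H_j\chi_z\rangle-\langle\chi_{z^j},H_j\chi_{z^j}\rangle\big)\Big|\\
&\le\tfrac12\,\mathbb E\Big[\|\chi_z-\chi_{z^j}\|\big(\|H_j\chi_z\|+\|H_j\chi_{z^j}\|\big)\Big]\\
&=\mathbb E\big[\|\chi_z-\chi_{z^j}\|\,\|H_j\chi_z\|\big].
\end{aligned}
$$

Summing over $j$ and applying Cauchy–Schwarz with (19) gives $|\mathbb E\sum_jb_j\hat x_j|\le\sqrt{8Q/N}$. Together with (18), this yields $Q\ge hN/288$. The theorem follows from (17). ∎

## Appendix F: Auxiliary Lemmas

**Lemma 3.** Let $Y$ be a real log-concave random variable with mean zero and standard deviation $\tau$. Then $\mathbb EY_+\ge\tau/8$, and $\mathbb E|Y|^j\le e\,j!\,\tau^j$ for every integer $j\ge1$.

*Proof.* The case $\tau=0$ is trivial, so scale to $\tau=1$. Lovász and Vempala (2007, Lemmas 5.5 and 5.7) show that the density of $Y$ is at most $1$ and that $\Pr(|Y|>t)\le e^{1-t}$. The density bound gives

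$$2\,\mathbb EY_+=\mathbb E|Y|\ge\int_0^{1/2}(1-2t)\,dt=\frac14.$$

The tail bound gives $\mathbb E|Y|^j\le\int_0^\infty jt^{j-1}e^{1-t}\,dt=e\,j!$. ∎

**Lemma 4.** Let $p\propto e^{-V}$ be a density on $X$ such that $V(y)-\frac d2\|y\|^2$ is convex. Then every $\ell$-Lipschitz function $U$ satisfies

$$\ln\mathbb E_pe^{-U}\le-\mathbb E_pU+\frac{\ell^2}{2d}.$$

Moreover, the covariance of $p$ is at most $I/d$.

*Proof.* The first claim is Gaussian concentration for a $d$-strongly log-concave measure. It follows from the logarithmic Sobolev inequality for such measures and Herbst's argument (see Bobkov and Ledoux, 2000). For the second claim, apply the first to $U(y)=t\langle v,y\rangle$ and compare the terms of order $t^2$ as $t\to0$. ∎
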